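\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Minimax Regret Bounds for Learning a Price Calendar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts daily prices $m$ days in advance, and each buyer purchases on the cheapest day of a private window of at most $m$ days. Existing regret bounds for this protocol compare the seller with the best fixed price, which can earn a constant fraction less than the best sequence of prices. We study regret against the best sequence, when values and windows come from an unknown joint distribution. If each sale reveals the day on which its buyer arrived, we show that the minimax regret over $T$ days is $\tTheta(T^{2/3}+m)$, and that it is $\tTheta(\min\{\sqrt{KT},T^{2/3}\}+m)$ when values lie in a known set of size $K$. Up to logarithmic factors, patience therefore has only an additive cost. If the seller sees only the number of sales on each day, the cost becomes multiplicative: the minimax regret is $\tTheta(\sqrt{mKT})$ for all $T\ge m^5K^3$. One polynomial time algorithm attains all of these rates.
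\end{abstract}

\section{Introduction}
Many sellers publish their prices as a calendar. A traveler can see the fare for each day of the coming month, and a shopper can see the fee for each delivery date. A flexible buyer takes the cheapest day that suits her. A discount on one day thus draws demand away from its neighbors, and the revenue from a price depends on the prices around it.

When the population of buyers is known, this problem is well understood. Besbes and Lobel~\cite{BL15} showed that an optimal calendar can be taken to be periodic, and that it may contain sales of several depths nested inside one another. Such a calendar charges hurried buyers more than flexible ones, which a fixed price cannot do.

Less is known when the population must be learned. If no buyer waits, the minimax regret over $T$ days is $\tTheta(T^{2/3})$~\cite{KL03}. Feldman et al.~\cite{FKLMZ16} and Koren et al.~\cite{KLM17} allow buyers to wait, and even to be adversarial, but they compete only with the best fixed price. Work on related models competes with restricted families of cycles~\cite{ZJ22}, or offers each buyer her own price sequence~\cite{MAM22}. As far as we know, the cost of learning the optimal calendar has not been determined. We address this question for buyers who consider up to $m$ days, with no assumption on the dependence between value and patience. Our contributions are as follows.
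\begin{itemize}
\item Suppose that each sale is attributed to the day on which its buyer arrived. We give an algorithm with regret $\tO(T^{2/3}+m)$ against the best calendar, and $\tO(\sqrt{KT}+m)$ when there are $K$ known possible values. We prove that the smaller of these bounds is optimal up to logarithmic factors, for all $K\ge2$ and $m\le T$.
\item Suppose that the seller sees only daily totals. The same algorithm, with a different estimator, has regret $\tO(\min\{\sqrt{mKT},m^{1/3}T^{2/3}\}+m^2)$.
\item We prove that daily totals force regret $\Omega(\sqrt{mKT})$ once $T\ge m^5K^3$. At such horizons, recording arrival days is worth a factor of $\tTheta(\sqrt m)$.
\end{itemize}

\section{Problem Formulation}
\subsection{Patient Buyers \& Price Calendars}
The seller knows a horizon $T$, a patience bound $m\le T$, and a set $\V\subseteq(0,1]$ of possible values. We write $K=|\V|$ and allow $K=\infty$. A buyer has a value $v\in\V$ and a window length $w\in[m]=\{1,\dots,m\}$. The buyers who arrive on day $s\in[T]$ form a Poisson process on $\V\times[m]$, independently across days. Its intensity $\mu$ is an unknown measure of total mass at most one.

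Prices lie in $[0,1]$. The seller posts $p_1,\dots,p_m$ before the first day, and posts $p_{t+m}$ at the end of each day $t<T$. A buyer $(v,w)$ who arrives on day $s$ finds the cheapest of the days $s,\dots,s+w-1$, taking the earliest in case of a tie. She buys on that day if its price is at most $v$. This is the protocol of Feldman et al.~\cite{FKLMZ16} with stochastic arrivals. We consider two kinds of feedback.

\begin{definition}
Let $X_t(j)$ be the number of buyers who arrive on day $t-j$ and buy on day $t$. At the end of day $t$, the seller observes $\sum_jX_t(j)$ under \emph{aggregate feedback}, and observes each $X_t(j)$ under \emph{attributed feedback}.
\end{definition}

\noindent Aggregate feedback is the kind used in~\cite{FKLMZ16,ZJ22}. Attributed feedback is available to a seller who records when each booking was made. In neither case does the seller observe values, window lengths, or buyers who leave without buying.

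\subsection{Choosing The Benchmark}
For a calendar $p\in[0,1]^{T+m-1}$, let $\underline p_{s,w}=\min\{p_s,\dots,p_{s+w-1}\}$ and
\[
\Rev(p)=\sum_{s=1}^T\int \underline p_{s,w}\,\I(v\ge \underline p_{s,w})\,d\mu(v,w).
\]
Every price in a buyer's window is posted before she arrives. So if a seller adaptively produces the calendar $p$, its expected revenue is $\E[\Rev(p)]$. We define its regret as
\[
\Reg=\sup_{p'\in[0,1]^{T+m-1}}\Rev(p')-\E[\Rev(p)].
\]
The first term is at least the expected revenue of any adaptive seller who knows $\mu$. A guarantee against fixed prices does not control $\Reg$, as the next example shows.

\begin{counterexample}
Let $m=2$, let $T$ be even, and let $\mu$ put mass $1/2$ on each of $(v,w)=(1,1)$ and $(v,w)=(1/2,2)$. No fixed price earns more than $T/2$. Alternating between the prices $1$ and $1/2$ earns $3T/8$ from the first type and $T/4$ from the second. Hence every fixed price has $\Reg\ge T/8$.
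\end{counterexample}

\noindent The seller must therefore learn which prices to use and how to space them. With $K$ values the measure $\mu$ has $mK$ free parameters, and a given calendar may say nothing about most of them. A constant calendar, for example, reveals nothing about patience under either kind of feedback. This leads to our main question.

\begin{center}
\emph{What is the minimax regret against the best calendar, and how does it depend on the patience of the buyers?}
\end{center}

\section{Calendars As Trees}
\label{sec:trees}
Suppose for now that $\V=\{v_1<\dots<v_K\}$ is finite. We call an index $k\in[K]$ a \emph{level}, and set $L=\lceil\log_2(4mKT)\rceil$. The cheapest day of a calendar separates the days to its left from those to its right, since no buyer looks across it. This gives the following recursive description.

\begin{definition}
A \emph{block} $\pi$ of length $|\pi|=n\le2m$ consists of a closing level and a full binary tree with $n$ leaves. Each internal node has a level, which is at least the closing level and at least the level of its parent. Its left subtree has at least as many leaves as its right subtree. The internal nodes, read from left to right, are days $1,\dots,n-1$ of the block. Day $n$ has the closing level.

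The \emph{item} of an internal node is $(k,a,b)$, where $k$ is its level and $a\ge b$ count the leaves of its two subtrees. The item of day $n$ is $(k,n,\infty)$, where $k$ is the closing level. An item $i=(k,a,b)$ has \emph{lag} $b$ and \emph{weight} $\omega_i=\min\{a,b\}$.
\end{definition}

To post a block, we give a day with item $(k,a,b)$ the price $v_k-\zeta\min\{a+b,2m+1\}$. Here $\zeta>0$ is so small that every discount is less than $1/T$, $v_1$, and all gaps $v_{k+1}-v_k$. The discounts make the closing day the cheapest, and make every node strictly cheaper than its children.

Let $\Phi_k(j)=\mu(v\ge v_k,\,w>j)$ and $G_k(a)=\sum_{0\le j<a}\Phi_k(j)$. Note that $G_k(a)=G_k(m)$ for $a\ge m$. A day with item $i=(k,a,b)$ attracts the buyers who arrived $j<a$ days earlier and have $j<w\le j+b$. Its expected number of sales is
\begin{equation}
\label{eq:H}
H_i=\sum_{j=0}^{a-1}\big(\Phi_k(j)-\Phi_k(j+b)\big)=G_k(a)+G_k(b)-G_k(a+b).
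\end{equation}
Sums over $i\in\pi$ will count items with multiplicity. Define
\[
R(\pi)=\sum_{i=(k,a,b)\in\pi}v_kH_i
\qquad\text{and}\qquad
\lambda^\star=\max_\pi R(\pi)/|\pi|.
\]

\begin{proposition}
\label{prop:blocks}
\emph{(a)} Every calendar satisfies $\Rev(p)\le(T+m)\lambda^\star$.

\emph{(b)} Suppose that a fixed list of blocks is posted in nondecreasing order of closing level. Suppose that it starts on day $1$ or right after a day of price $0$, and is followed by $m-1$ days of price $1$. Then buyers who arrive in a block can buy only in that block, and nobody else buys there. For the days $t\le T$ of these blocks, the counts $X_t(j)$ are independent Poisson variables. If day $t$ has item $(k,a,b)$, then $X_t(j)$ has mean $\Phi_k(j)-\Phi_k(j+b)$ for $j<a$, and is zero otherwise.
\end{proposition}

\noindent Part (a) is a finite horizon form of the short cycle theorem of Besbes and Lobel~\cite{BL15}. We prove both parts in Appendix~\ref{app:blocks}. Part (b) lets the seller try many different blocks with no waiting time between them.

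There are exponentially many blocks, so we cannot treat each as the arm of a bandit. Estimating each item separately is better, but there are $\Theta(m^2)$ items at each level. Eq.~\eqref{eq:H} reduces this to $m$ parameters per level, which suggests a regret of order $\sqrt{mKT}$. We will see that this count gives the right answer for aggregate feedback. Under attributed feedback, each level behaves as if it had only $\mathrm{poly}(L)$ parameters.

\section{Main Results}
Section~\ref{sec:upper} presents our algorithm and its regret bounds, and Section~\ref{sec:lower} presents the lower bounds. The notation $\tO$ hides powers of logarithms.

\subsection{Upper Bound}
\label{sec:upper}
The algorithm eliminates blocks in phases. As in the method of Malik et al.~\cite{MLS22}, it evaluates exponentially many periodic sequences by estimating the quantities that they share. To keep the regret small, it must do so using only blocks that are nearly optimal. Three ideas make this possible without a multiplicative loss in $m$.

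The first idea is that a few lags determine all the others. Under attributed feedback, an item of lag $b$ measures the difference $\Phi_k(j)-\Phi_k(j+b)$ at many positions $j$. If $b=b_1-b_2+b_3$, then such a difference telescopes along the walk
\[
j\ \to\ j+b_1\ \to\ j+b_1-b_2\ \to\ j+b,
\]
and can be measured by items of lags $b_1,b_2,b_3$. Every set of integers in $[m]$ has a subset of size $O(\log m)$ whose signed sums include the whole set. The difficulty is that each item measures its differences only on its own range of positions. Lemma~\ref{lem:generate} shows how to keep the walks inside these ranges.

The second idea turns small sets of items into short lists of blocks. An item cannot be posted alone, and a block may spread its sales over many different items. Lemma~\ref{lem:design} uses a sampling argument to find one list of surviving blocks from which every surviving block can be evaluated. Under attributed feedback, this list has $\mathrm{poly}(L)$ blocks per level.

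The third idea controls the additive term. Trying a block can take $2m$ days, so trying every level in the first phase would cost order $mK$. We instead refine the levels gradually. Let $\cP_\ell$ be the partition of $[K]$ in which $k$ and $k'$ share a \emph{cell} if
\[
\lceil2^\ell v_k\rceil=\lceil2^\ell v_{k'}\rceil
\quad\text{and}\quad
\lceil2^\ell k/K\rceil=\lceil2^\ell k'/K\rceil .
\]
We write $[i]_\ell$ and $[\pi]_\ell$ for the result of replacing each level by the smallest level in its cell of $\cP_\ell$. Refinement carries a risk, because a slight rise in price can lose many buyers. So in each list we refine only the half of the cells that the list uses least, and then repeat with the other half.

Algorithm~\ref{alg:main} combines these steps. The feedback model enters only through Lemma~\ref{lem:generate}, which supplies the estimators and a parameter $\sigma$. In phase $\ell$ we set
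\[
\epsilon_\ell=2^{-\ell}
\qquad\text{and}\qquad
N_\ell=2m+900\,\sigma^2L^54^\ell .
\]
A \emph{run} of a block $\pi$ consists of $\lceil N_\ell/|\pi|\rceil$ copies of $\pi$. The algorithm keeps an upper bound $U_i$ on the revenue of each item, and we write $U(\pi)=\sum_{i\in\pi}U_i$.

\begin{algorithm}[ht]
\caption{Block Elimination}
\label{alg:main}
\begin{algorithmic}[1]
\Require horizon $T$, patience bound $m$, values $v_1<\dots<v_K$, feedback model
\State Set $\lambda=0$, and $U_i=\omega_i$ for every item $i$.
\For{$\ell=1,2,\dots$ until the calendar is full}
\State Set $\A_\ell=\{\pi:U(\pi)\ge\lambda|\pi|\}$. If it is empty, post price $1$ from now on.
\State Set $\cS=\cP_{\ell-1}$ and start an empty schedule.
\While{$\cS\ne\emptyset$}
\State Let $\F$ consist of the runs of $[\pi]_\ell$ for $\pi\in\A_\ell$, ignoring items outside the cells of $\cS$.
\State Apply Lemma~\ref{lem:design} to $\F$ to obtain a list of runs.
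\State Let $\cS'$ be the $\lceil|\cS|/2\rceil$ cells of $\cS$ with the least total item weight in the list.
\State Schedule the listed runs, with all levels outside $\cS'$ rounded by $[\cdot]_{\ell-1}$.
\State Set $\cS=\cS\setminus\cS'$.
\EndWhile
\State Post the scheduled blocks in nondecreasing order of closing level.
\State Post price $1$ for $m-1$ days, then price $0$ for one day.
\State For each item $i$ of a block $[\pi]_\ell$ with $\pi\in\A_\ell$, compute $\widehat H_i$ and $e_i$ by Eq.~\eqref{eq:est}.
\State For each item $i=(k,a,b)$ of a block in $\A_\ell$, set $U_i=\min\big\{U_i,\ \tfrac1T\big\lceil Tv_k(\widehat H_{[i]_\ell}+e_{[i]_\ell})_+\big\rceil\big\}$.
\State Set $\lambda=\max\big\{\lambda,\ \max_{\pi\in\A_\ell}U(\pi)/|\pi|-4\epsilon_\ell\big\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The $m$ days between phases ensure that all sales of one phase are seen before the next phase must be posted. When $\V$ is large or infinite, we run the algorithm on a randomly shifted grid of values, as described in Appendix~\ref{app:thm1}.

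\begin{theorem}
\label{thm:upper}
For every $\V$ and $\mu$, the regret of Algorithm~\ref{alg:main} satisfies
\begin{align*}
\Reg&\le\tO\Big(\min\big\{\sqrt{KT},\ T^{2/3}\big\}+m\Big)&&\text{under attributed feedback},\\
\Reg&\le\tO\Big(\min\big\{\sqrt{mKT},\ m^{1/3}T^{2/3}\big\}+m^2\Big)&&\text{under aggregate feedback}.
\end{align*}
The hidden factors are absolute constants and powers of $\log(2T)$. The algorithm can be implemented with an expected number of real arithmetic operations that is polynomial in $T$.
\end{theorem}

\noindent We prove Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}. Two points about its scope deserve mention.

\medskip\noindent\textbf{Small Discounts.} We restrict the values to $\V$, but we let the seller post any price in $[0,1]$. The algorithm uses this freedom to break ties between days. Our bounds do not cover a seller who is confined to a finite menu of prices.

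\medskip\noindent\textbf{Arrivals.} Theorem~\ref{thm:upper} also holds when at most one buyer arrives each day, with law $\mu$. Indeed, by $1+x\le e^x$, the moment generating function of any linear combination of counts is then at most its value in the Poisson model. This is all that our concentration bound uses. Our lower bounds are proved for Poisson arrivals.

\subsection{Lower Bound}
\label{sec:lower}
One might hope that a better estimator could remove the factor $\sqrt m$ under aggregate feedback. The functions $G_k$ are concave, and a falling sequence of prices sorts buyers by their deadlines. The next result rules this out at long horizons. It also shows that the bound for attributed feedback cannot be improved.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that the following hold for all $K\ge2$ and $m\le T$. In each case there is a set $\V$ of at most $K$ values such that every seller, possibly randomized, suffers the stated regret for some $\mu$.
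\begin{itemize}
\item[\emph{(a)}] Under either kind of feedback, $\Reg\ge c\,\big(\min\{\sqrt{KT},T^{2/3}\}+m\big)$.
\item[\emph{(b)}] Under aggregate feedback, if $T\ge m^5K^3$, then $\Reg\ge c\sqrt{mKT}$.
\end{itemize}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}. Part (a) adapts the construction of Kleinberg and Leighton~\cite{KL03}. For part (b), we build a population for which $\Theta(mK)$ combinations of a sale price and a sale frequency are equally good. Any one of them can be improved slightly without affecting the others. Closely spaced sales would reveal the improvement quickly, so we arrange for such sales to lose revenue.

The two theorems separate the feedback models even with two values. For $K=2$ and $m=\lfloor(T/8)^{1/5}\rfloor$, the minimax regret is $\tTheta(\sqrt T)$ with attribution and $\tTheta(T^{3/5})$ without it.

\section{Related Work}
\noindent\textbf{Posted Prices.} For $m=1$, Kleinberg and Leighton~\cite{KL03} established the rate $T^{2/3}$, and Cesa-Bianchi et al.~\cite{CCP19} established the rate $\sqrt{KT}$ for $K$ values. We obtain the same rates, plus $m$, against all calendars.

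\medskip\noindent\textbf{Learning With Patient Buyers.} The closest protocol to ours is that of Feldman et al.~\cite{FKLMZ16} and Koren et al.~\cite{KLM17}. Together they show that the regret against the best fixed price is $\tTheta(T^{2/3})$ for adversarial buyers of bounded patience. Our buyers are more restricted and our benchmark is stronger. Mashiah et al.~\cite{MAM22} do compete with price sequences. In their model each buyer faces a sequence that starts when she arrives, and the seller learns from sampled buyer types. In ours, overlapping buyers share one calendar and their types stay hidden.

\medskip\noindent\textbf{Cyclic Pricing.} Our blocks rest on the structural results of Besbes and Lobel~\cite{BL15} for a known population. Liu and Cooper~\cite{LC15} and Lobel~\cite{Lob20} study buyers who take the first acceptable price instead of the lowest. For such buyers, Zhang and Jasin~\cite{ZJ22} learn from total sales and compete with decreasing cycles and with a larger threshold-regulated family. Our results do not apply to their buyer model.

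\medskip\noindent\textbf{Bandits With Memory.} Our regret is a policy regret in the sense of Arora et al.~\cite{ADT12}, taken against all action sequences. Malik et al.~\cite{MLS22} bound this quantity by $\tO(mK\sqrt T)$ when the loss of an arm depends on how often it was played in the last $m$ rounds. They also prove a lower bound of order $\sqrt{mKT}$. We use their scheme of phased elimination over periodic sequences with shared estimates. Their guarantee does not apply here, because the sales on a day depend on the order of the surrounding prices.

\medskip\noindent\textbf{Small Generating Sets.} The signed sum argument uses dissociated sets, a standard tool of additive combinatorics~\cite{TV06}. For aggregate feedback we use volumetric spanners~\cite{HK16}, with the exchange argument of Bhaskara et al.~\cite{BMV23}. Lemma~\ref{lem:design} combines a leave-one-out argument in the style of Clarkson~\cite{Cla95} with the minimax and sampling method of Moran and Yehudayoff~\cite{MY16}.

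\section{Discussion}
We determined the minimax regret of learning a price calendar, up to logarithmic factors, in every parameter regime under attributed feedback and at long horizons under aggregate feedback. A seller who records arrival days can compete with every calendar at the rate known for a single price, apart from an additive term $m$. A seller who does not record them pays a factor of $\sqrt m$.

Several questions remain. Under aggregate feedback we do not know the optimal dependence on $m$ when $T<m^5K^3$. In particular, for unrestricted values our bounds are $\Omega(T^{2/3}+m)$ and $\tO(m^{1/3}T^{2/3}+m^2)$. We have not optimized the logarithmic factors or the running time, and both are large. It would also be useful to treat buyers who pay a cost for waiting. For them the cheapest day no longer separates the calendar, so the tree description fails.

\appendix
\section{Analysis of Algorithm~\ref{alg:main}}
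\label{app:upper}
We begin with the two lemmas that complete the description of the algorithm. Until we say otherwise, $K$ is finite. There are at most $4Km^2$ items. We will use the bounds
\begin{equation}
\label{eq:basic}
H_i\le\omega_i,\qquad \sum_{i\in\pi}H_i\le|\pi|,\qquad \sum_{i\in\pi}\omega_i\le L|\pi|,
\end{equation}
and, for levels $k'\le k$,
\begin{equation}
\label{eq:mono}
0\le H_{(k',a,b)}-H_{(k,a,b)}\le\min\{a,b\}\,\mu(v_{k'}\le v<v_k).
\end{equation}
The first bound in Eq.~\eqref{eq:basic} and Eq.~\eqref{eq:mono} hold because, for each $w$, at most $\min\{a,b\}$ integers $0\le j<a$ satisfy $j<w\le j+b$. The second holds because each buyer buys at most once. For the third, a leaf lies in the right subtree of at most $\log_2|\pi|$ of its ancestors, and the closing day has weight $|\pi|$.

Define
\[
(Q,d,\sigma^2)=\begin{cases}(7L^3,\ 6L+1,\ 504L)&\text{under attributed feedback,}\\(L,\ 2m,\ 2)&\text{under aggregate feedback.}\end{cases}
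\]

\begin{lemma}
\label{lem:generate}
The items of each level can be partitioned into at most $Q$ classes. The weights in a class lie in an interval $[B,2B)$ with $B$ a power of two. For a finite multiset $\Lambda$ of items and an item $i$, all in one class, there is a relation ``$\Lambda$ generates $i$'' with the following properties.
\begin{itemize}
\item[\emph{(a)}] The relation is preserved when $\Lambda$ is enlarged. Every finite multiset in a class has a sub-multiset of size at most $d$ that generates all of its members.
\item[\emph{(b)}] Suppose that $\Lambda$ generates $i$, and that its members are posted on distinct days as in Proposition~\ref{prop:blocks}(b). Let $\{X_u\}$ be the counts that the seller observes on those days. There are coefficients $c_u$, which do not depend on $\mu$, such that
\[
\sum_uc_u\E X_u=H_i,\qquad \max_u|c_u|\le\sigma,\qquad \sum_uc_u^2\,\E X_u\le\sigma^2\omega_i .
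\]
\end{itemize}
\end{lemma}

\noindent Lemma~\ref{lem:generate} is proved in Appendix~\ref{app:generate}. We call a copy of an item in a multiset, or in a list of multisets, an \emph{occurrence}.

\begin{lemma}
\label{lem:design}
Let $W$ be a power of two. Let $\F$ be a finite family of multisets of items from $Q'$ classes, each multiset having total weight at most $W$. There is a list of at most $128\,Q'dL(1+\log_2W)$ members of $\F$, with repetitions allowed, such that the following holds. Each item $i$ that appears in $\F$ is generated by each of $M_i\ge1$ disjoint sets of occurrences in the list, and
\[
\sum_{i\in\rho}\sqrt{\omega_i/M_i}\le5\sqrt W\qquad\text{for every }\rho\in\F .
\]
\end{lemma}

\noindent Lemma~\ref{lem:design} is proved in Appendix~\ref{app:design}.

The following facts about $\cP_\ell$ are immediate from its definition. Its cells are intervals of levels, and there are at most $\min\{K,2^{\ell+1}\}$ of them. The values in a cell differ by less than $\epsilon_\ell$. Each cell of $\cP_{\ell-1}$ is a union of at most three cells of $\cP_\ell$. If $2^\ell\ge K$, every cell is a single level.

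A run in phase $\ell$ lasts at most $2N_\ell$ days, so its weight is at most $2N_\ell L$. In line 7 we apply Lemma~\ref{lem:design} with $Q'=3Q|\cS|$ and with $W$ the power of two in $[2N_\ell L,4N_\ell L)$. The rounding in line 9 is a nondecreasing map on levels, so it produces valid blocks. It does not change any item whose level lies in a cell of $\cS'$.

Now consider an item $i$ in line 14. Its cell of $\cP_{\ell-1}$ belongs to $\cS'$ in exactly one iteration of the while loop. That iteration schedules $M_i$ disjoint sets of days that generate $i$. Let $Y_1,\dots,Y_{M_i}$ be the sums $\sum_uc_uX_u$ that Lemma~\ref{lem:generate}(b) gives for these sets. We define
\begin{equation}
\label{eq:est}
\widehat H_i=\frac1{M_i}\sum_{r=1}^{M_i}Y_r
\qquad\text{and}\qquad
e_i=3L\sigma\sqrt{\omega_i/M_i}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:thm1}
Let $d_0=1$ under attributed feedback and $d_0=m$ under aggregate feedback.

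\begin{lemma}
\label{lem:finite}
For finite $K$, Algorithm~\ref{alg:main} satisfies $\Reg\le L^{O(1)}\big(\sqrt{d_0KT}+d_0K^2+d_0m\big)$. This holds for arbitrarily small $\zeta$.
\end{lemma}

\noindent We prove Lemma~\ref{lem:finite} in Appendix~\ref{app:finite}. Set $K'=\lceil(T/d_0)^{1/3}\rceil$. If $K\le K'$, then $d_0K^2=O(\sqrt{d_0KT})$, and the lemma gives the claimed regret.

If $K>K'$, draw $\xi$ uniformly from $[0,1/2)$. Run the algorithm on the values $v_k=(k-\xi)/K'$ for $k\in[K']$, with all discounts at most $\delta=1/(4K'T^2)$. Obtain $\mu'$ from $\mu$ by rounding values down to this grid and discarding buyers with value below $v_1$. Round the prices of any calendar down to $\{0,v_1,\dots,v_{K'}\}$. Each rounded buyer then pays at most $1/K'$ less than the original buyer paid. So the best revenue under $\mu$ exceeds the best revenue under $\mu'$ by at most $T/K'$.

Couple the executions under $\mu$ and $\mu'$ by rounding each buyer. Call a buyer exceptional if her value lies in some interval $[v_k-\delta,v_k)$. If no buyer is exceptional, the two executions make the same sales inside blocks. They then post the same calendar, and the execution under $\mu$ earns at least as much. A fixed value is exceptional with probability at most $2K'\delta=1/(2T^2)$ over $\xi$. The expected loss in the coupling is at most the expected product of the number of buyers and the number of exceptional buyers. This is at most $(T+1)T/(2T^2)\le1$. Lemma~\ref{lem:finite} now gives
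\[
\Reg\le\tO\big(\sqrt{d_0K'T}+d_0m\big)+T/K'+1=\tO\big(d_0^{1/3}T^{2/3}+d_0m\big).
\]
In both cases the algorithm uses at most $T$ levels, so $L=O(\log(2T))$. The running time is treated in Appendix~\ref{app:time}. \done

\subsection{Proof of Lemma~\ref{lem:finite}}
\label{app:finite}
The following lemma shows that every surviving block has a nearly optimal rounding.

\begin{lemma}
\label{lem:active}
With probability at least $1-1/T$, in every phase $\ell$ the set $\A_\ell$ is nonempty, and
\[
R([\pi]_{\ell-1})\ge(\lambda^\star-16\epsilon_\ell)|\pi|\qquad\text{for all }\pi\in\A_\ell .
\]
\end{lemma}

\noindent Its proof is in Appendix~\ref{app:active}. The failure event adds at most one to the regret, so we work on its complement. Phase $\ell$ lasts at least $N_\ell\ge4^\ell$ days. Hence at most $L$ phases begin by day $T$, and in each of them $\log_2W=O(L)$.

At most $m(L+2)$ of the first $T$ days lie outside the blocks completed by day $T$. The discounts cost at most one in total. By Proposition~\ref{prop:blocks}, the posted calendar $p$ therefore satisfies
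\begin{equation}
\label{eq:decomp}
\sup_{p'}\Rev(p')-\Rev(p)\le\sum_{\pi'\text{ completed}}\big(\lambda^\star|\pi'|-R(\pi')\big)+m(L+3)+1.
\end{equation}

Fix a phase $\ell$ and put $D=QdL^2$. Each list in line 7 has $O(D|\cS|)$ runs, and $|\cS|$ at least halves in every iteration. So the total length $T_\ell$ of the completed blocks of this phase satisfies
\begin{equation}
\label{eq:length}
T_\ell\le\min\big\{T,\ O(D\,|\cP_{\ell-1}|\,N_\ell)\big\}.
\end{equation}
A scheduled block $\pi'$ is obtained from $[\pi]_{\ell-1}$, for some $\pi\in\A_\ell$, by raising levels within the cells of the current set $\cS'$. For a cell $C$, let $\mu(C)$ be the mass of its values, and let $\omega_C(\pi')$ be the total weight of the items of $\pi'$ in $C$. Eq.~\eqref{eq:mono} and Lemma~\ref{lem:active} give
\begin{equation}
\label{eq:gap}
\lambda^\star|\pi'|-R(\pi')\le16\epsilon_\ell|\pi'|+\I(2^{\ell-1}<K)\sum_{C\in\cS'}\mu(C)\,\omega_C(\pi').
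\end{equation}

We sum the two terms over the phase separately. For the first, we use Eq.~\eqref{eq:length}, the bound $\epsilon_\ell|\cP_{\ell-1}|\le1$, and $\min\{x,y\}\le\sqrt{xy}$ to obtain
\[
\epsilon_\ell T_\ell\le O(Dm)+O\big(\min\{\epsilon_\ell T,\ DK\sigma^2L^5/\epsilon_\ell\}\big)\le O\big(Dm+\sqrt{D\sigma^2L^5KT}\big).
\]
For the second, the list of one iteration has total weight $O(D|\cS|N_\ell L)$. Each cell of $\cS'$ carries at most twice the average weight of a cell of $\cS$, which is $O(DN_\ell L)$. Every cell belongs to $\cS'$ once, and $\sum_C\mu(C)\le1$. So the second term of Eq.~\eqref{eq:gap} sums to $O(DN_\ell L)$. It vanishes unless $4^\ell<4K^2$, in which case $N_\ell=O(m+\sigma^2L^5K^2)$.

Finally, $D\le d_0L^{O(1)}$ and $\sigma^2=O(L)$. Summing over the phases in Eq.~\eqref{eq:decomp} proves the lemma. \done

\subsection{Proof of Lemma~\ref{lem:active}}
\label{app:active}
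We use the following form of Bernstein's inequality~\cite[Sections 2.4 and 2.7]{BLM13}. Let $Z=\sum_uc_u(X_u-\E X_u)$ for independent Poisson variables $X_u$, with $|c_u|\le c$ and $\sum_uc_u^2\E X_u\le V$. Then $|Z|\le\sqrt{2Vx}+cx/3$ with probability at least $1-2e^{-x}$.

The schedule of a phase is fixed before its buyers arrive. By Lemma~\ref{lem:generate}(b), we may apply the inequality to $\widehat H_i-H_i$ with $c=\sigma/M_i$, $V=\sigma^2\omega_i/M_i$ and $x=2L$. Since $\omega_i,M_i\ge1$, we get $|\widehat H_i-H_i|\le e_i$ with probability at least $1-2e^{-2L}$. The algorithm computes at most $4Km^2T$ estimates. All of them are thus accurate with probability at least $1-1/T$, and we assume this from now on.

Fix $\pi\in\A_\ell$ and let $n=|\pi|$. The while loop has at most $L$ iterations. Apply the guarantee of Lemma~\ref{lem:design} to the run of $[\pi]_\ell$ in each of them, and divide by the number of copies in the run. This gives
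\[
\sum_{i\in[\pi]_\ell}e_i\le L\cdot3L\sigma\cdot\frac{5\sqrt{4N_\ell L}}{N_\ell/n}=\frac{30\sigma L^{5/2}n}{\sqrt{N_\ell}}\le\epsilon_\ell n .
\]
By Eq.~\eqref{eq:basic} and Eq.~\eqref{eq:mono}, the bound $U_i\ge v_kH_i$ holds at all times for every item $i=(k,a,b)$. After line 15 we have
\begin{equation}
\label{eq:sandwich}
R(\pi)\le U(\pi)\le\sum_{i=(k,a,b)\in\pi}v_kH_{[i]_\ell}+2\epsilon_\ell n+\frac nT\le R([\pi]_\ell)+4\epsilon_\ell n .
\end{equation}
The last step uses three facts: the values in a cell differ by less than $\epsilon_\ell$, the sales in $[\pi]_\ell$ total at most $n$, and $1/T\le\epsilon_\ell$ in any phase that reaches line 15.

Since $R([\pi]_\ell)\le\lambda^\star n$, Eq.~\eqref{eq:sandwich} shows that line 16 preserves $\lambda\le\lambda^\star$. So a block that attains $\lambda^\star$ lies in every $\A_\ell$. It follows that $\lambda\ge\lambda^\star-4\epsilon_\ell$ after line 16. The bounds $U_i$ never increase and $\lambda$ never decreases, so $\A_{\ell+1}\subseteq\A_\ell$. For $\pi\in\A_{\ell+1}$, Eq.~\eqref{eq:sandwich} therefore gives
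\[
R([\pi]_\ell)\ge U(\pi)-4\epsilon_\ell n\ge(\lambda^\star-8\epsilon_\ell)n=(\lambda^\star-16\epsilon_{\ell+1})n .
\]
The claim for the first phase holds because $\lambda^\star\le1$. \done

\subsection{Proof of Lemma~\ref{lem:design}}
\label{app:design}
Let $W_q=W/2^q$. We construct sets of items $\B_0\supseteq\B_1\supseteq\cdots$ such that every $\rho\in\F$ has weight at most $W_q$ on $\B_q$. We start with the set $\B_0$ of all items that appear in $\F$. Weights are at least one, so $\B_q$ is empty for $q=1+\log_2W$.

Fix $q\le\log_2W$, and ignore all items outside $\B_q$. Give each remaining class $h=W_q/B$ \emph{baskets}, where $[B,2B)$ is its range of weights. This is an integer, and each $\rho\in\F$ has at most $h$ occurrences in the class. A \emph{placement} of $\rho$ assigns each of its occurrences to a basket of the right class, with no two in the same basket.

Let $s=64Q'd$. A \emph{sample} $\Sigma$ consists of $s$ members of $\F$, each with a placement. Let $f_i(\Sigma)$ be the fraction of the baskets of the class of $i$ whose contents do not generate $i$. Define
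\[
u(\rho,\Sigma)=\sum_{i\in\rho,\ i\in\B_q}\omega_if_i(\Sigma)\in[0,W_q].
\]

Let $\nu$ be any distribution on $\F$. Draw $\rho_1,\dots,\rho_{s+1}$ independently from $\nu$, with independent uniformly random placements. Call an occurrence \emph{isolated} if the other occurrences in its basket do not generate it. By Lemma~\ref{lem:generate}(a), a basket has at most $d$ isolated occurrences. The isolated occurrences of one class thus have weight at most $h\cdot d\cdot2B=2dW_q$. By symmetry, the expected isolated weight in $\rho_{s+1}$ is at most $2Q'dW_q/(s+1)$.

Let $\Sigma$ consist of the first $s$ draws. Each occurrence of $\rho_{s+1}$ goes to a uniformly random basket, independently of $\Sigma$, and it shares that basket only with occurrences from $\Sigma$. So an occurrence of $i$ is isolated with conditional probability $f_i(\Sigma)$. We conclude that
\begin{equation}
\label{eq:loo}
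\E\,u(\rho_{s+1},\Sigma)\le W_q/32 .
\end{equation}
This holds for every $\nu$, and there are finitely many samples. By the minimax theorem there is one distribution over samples for which
\begin{equation}
\label{eq:minimax}
\E_\Sigma\,u(\rho,\Sigma)\le W_q/8\qquad\text{for all }\rho\in\F .
\end{equation}
The slack in the constant is used in Appendix~\ref{app:time}.

Define $\B_{q+1}=\{i\in\B_q:\E_\Sigma f_i(\Sigma)>1/4\}$. By Eq.~\eqref{eq:minimax}, every $\rho$ has weight at most $W_q/2$ on $\B_{q+1}$, as required. For $i\in\B_q\setminus\B_{q+1}$, Markov's inequality gives $f_i(\Sigma)\le1/2$ with probability at least $1/2$. There are fewer than $2^{2L-1}$ items. So if we draw $2L$ independent samples, then with probability at least $1/2$ every such $i$ has $f_i\le1/2$ in one of them. Fix $2L$ samples with this property, and append their $2Ls$ members to the list.

Each $i\in\B_q\setminus\B_{q+1}$ is now generated by each of $M_i\ge h/2\ge W_q/(2\omega_i)$ disjoint baskets. Hence $\sqrt{\omega_i/M_i}\le\omega_i\sqrt{2/W_q}$. For every $\rho\in\F$ we obtain
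\[
\sum_{i\in\rho}\sqrt{\omega_i/M_i}\le\sum_{q\ge0}W_q\sqrt{2/W_q}\le5\sqrt W .
\]
The list has at most $2Ls(1+\log_2W)$ members. \done

\subsection{Proof of Lemma~\ref{lem:generate}}
\label{app:generate}
We fix a level and drop it from the notation, writing $i=(a_i,b_i)$.

\medskip\noindent\textbf{Aggregate Feedback.} The classes are the dyadic ranges of weights, and there are at most $L$ of them. By Eq.~\eqref{eq:H}, $H_i$ is the inner product of $(G(1),\dots,G(m))$ with a known vector $\psi_i\in\mathbb R^m$. We say that $\Lambda$ generates $i$ if $\psi_i=\sum_{u\in\Lambda}c_u\psi_u$ with $\sum_uc_u^2\le1$. The total sales on a day with item $u$ have mean $H_u\le\omega_u\le2\omega_i$, which gives part (b).

For part (a), take a multiset with more than $2m$ members, and work in the span of their vectors. Choose $2m$ members $\Lambda$ to maximize the determinant of $A=\sum_{u\in\Lambda}\psi_u\psi_u^\top$. This determinant is positive. Since $\sum_{u\in\Lambda}\psi_u^\top A^{-1}\psi_u\le m$, some $u\in\Lambda$ has $\psi_u^\top A^{-1}\psi_u\le1/2$. Exchanging $u$ for a member $i$ outside $\Lambda$ multiplies the determinant by
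\[
(1+\psi_i^\top A^{-1}\psi_i)(1-\psi_u^\top A^{-1}\psi_u)+(\psi_i^\top A^{-1}\psi_u)^2 .
\]
This factor is at most one, so $\psi_i^\top A^{-1}\psi_i\le1$. The coefficients $c_{u'}=\psi_{u'}^\top A^{-1}\psi_i$ for $u'\in\Lambda$ then show that $\Lambda$ generates $i$.

\medskip\noindent\textbf{Attributed Feedback: Definitions.} We group the closing items $(a,\infty)$ by the dyadic range of $a$. A multiset generates $(a,\infty)$ if it contains some $(a',\infty)$ with $a'\ge a$. The member with the largest $a'$ generates all members. The estimator $\sum_{j<a}X_t(j)$, computed on the day $t$ of that member, satisfies part (b).

We group the other items by the dyadic ranges $a\in[A,2A)$ and $b\in[B,2B)$. We then split $[B,2B)$ into $6L$ equal half-open intervals. This makes at most $6L^3+L\le Q$ classes in all. Since $b\le a$ we have $B\le A$, so two lags in one class differ by less than $A/(6L)$.

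A \emph{representation} of $b$ is a set of at most $3L$ occurrences with signs $\pm1$, such that the signs sum to one and the signed lags sum to $b$. We say that $\Lambda$ generates $(a,b)$ if it contains all of the following, which may overlap:
\begin{itemize}
\item a representation $\Lambda_1$ of $b$ in which every occurrence $u$ has $a_u\ge a$;
\item a representation $\Lambda_2$ of $b$ in which every occurrence $u$ has $a_u+b_u\ge a+b$;
\item an occurrence $z$ with $b_z\le b$.
\end{itemize}

\noindent\textbf{Attributed Feedback: Part (a).} Scan the multiset in nonincreasing order of $a_u$. Keep an occurrence $u$ unless the vector $(1,b_u)$ is a combination, with coefficients in $\{-1,0,1\}$, of the vectors of the occurrences already kept. The kept vectors have distinct subset sums. Indeed, if two subsets had equal sums, the last vector in their symmetric difference would not have been kept.

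Any $3L+1$ of these vectors have at most $(3L+2)^2m<2^{3L+1}$ distinct subset sums. So at most $3L$ occurrences are kept, and they provide $\Lambda_1$ for every member. A second scan, in nonincreasing order of $a_u+b_u$, provides $\Lambda_2$. An occurrence of smallest lag provides $z$. We have used at most $6L+1$ occurrences.

\medskip\noindent\textbf{Attributed Feedback: Part (b).} Suppose that $\Lambda$ generates $(a,b)$. For each $0\le j<a$ we construct a walk from $j$ to $j+b$. Its steps alternate between up and down, and its first and last steps are up. A step that uses $u\in\Lambda$ joins a \emph{lower point} $x$ to the \emph{upper point} $y=x+b_u$. It is \emph{legal} if $x\ge0$ and $x<a_u$. The second condition is equivalent to $y<a_u+b_u$.

For a legal step, the count $X_t(x)$ on the day $t$ of $u$ has mean $\Phi(x)-\Phi(y)$. Add these counts for the up steps of a legal walk, and subtract them for the down steps. The means telescope to $\Phi(j)-\Phi(j+b)$.

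Each of our walks has at most $3L+4$ steps. Consecutive lower points differ by less than $A/(6L)$. Hence
\begin{equation}
\label{eq:near}
|x-j|<A/2\qquad\text{for every lower point }x .
\end{equation}
We will use one elementary fact. If numbers with sum $S$ are ordered with the nonnegative ones first, every partial sum is at least $\min\{0,S\}$. If the negative ones come first, every partial sum is at most $\max\{0,S\}$.

For $r\in\{1,2\}$ and an occurrence $g$, let $\Lambda_r-g$ be the signed list $\Lambda_r$ with one more copy of $g$ that has a minus sign. This list has equally many plus and minus signs, and we match them into pairs arbitrarily. To traverse a pair is to step up with its plus entry and down with its minus entry, in the order required by alternation. The displacements of the pairs sum to $b-b_g$.

\smallskip\noindent\emph{Case 1: $j<A/2$.} By Eq.~\eqref{eq:near}, every lower point is less than $A$, and $A\le a_u$ for all $u$. So we only need the lower points to be nonnegative. Traverse the pairs of $\Lambda_1-z$, with nonnegative displacements first. Their sum is $b-b_z\ge0$, so every lower point is at least $j$. Finish by stepping up with $z$.

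\smallskip\noindent\emph{Case 2: $A/2\le j<a$.} By Eq.~\eqref{eq:near}, every lower point is positive. So we only need the second legality condition. There are three possibilities, and the one that applies does not depend on $j$.
\begin{itemize}
\item Some $g\in\Lambda_1$ has $b_g\ge b$. Traverse the pairs of $\Lambda_1-g$, with negative displacements first, and then step up with $g$. Every lower point is at most $j<a$, and every occurrence $u$ that we use has $a_u\ge a$.
\item Some $g'\in\Lambda_2$ has $b_{g'}\le b$. Step up with $g'$, and then traverse the pairs of $\Lambda_2-g'$, with negative displacements first. Every upper point is at most $j+b<a+b$, and every occurrence $u$ that we use has $a_u+b_u\ge a+b$.
\item Otherwise, pick any $g\in\Lambda_1$ and $g'\in\Lambda_2$, so that $b_g<b<b_{g'}$. Step up with $g$ and down with $g'$, reaching $j+b_g-b_{g'}$. Traverse the pairs of $\Lambda_1-g$, with negative displacements first, reaching $j+b-b_{g'}$. Then step up with $g'$. Every lower point is at most $j$, so the steps that use $\Lambda_1$ are legal. The two steps that use $g'$ have upper points $j+b_g$ and $j+b$. Both are less than $a+b$, so these steps are legal too.
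\end{itemize}

Summing the signed counts over $0\le j<a$ gives an unbiased estimator of $H_{(a,b)}$, by Eq.~\eqref{eq:H}. Within each of the two cases, the walks are translates of one walk, which uses any occurrence at most three times. So each count has a coefficient of absolute value at most $6\le\sigma$. At most $6L+1$ occurrences are used, and each has $H_u\le\omega_u\le2b$. The variance of the estimator is therefore at most $36(6L+1)\cdot2b\le\sigma^2b$. \done

\subsection{Proof of the Running Time Bound}
\label{app:time}
We count an evaluation of $\exp$ or a square root as one operation. Since $K,m\le T$, the numbers of items and baskets are polynomial in $T$.

Each $U_i$ is a multiple of $1/T$ in $[0,2m]$. Consider the dynamic program over subtrees that is indexed by the number of leaves, the level of the root, and the sum of the $U_i$. It has polynomially many states. For each length $n$, it maximizes any additive function of the items over the blocks of length $n$ in $\A_\ell$. With sums and products in place of maxima and sums, it samples from $\A_\ell$ with probability proportional to the exponential of such a function. This implements lines 3 and 16.

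Generation can be decided, and its coefficients found, in polynomial time. Under aggregate feedback this is a least squares problem. Under attributed feedback it is a signed subset sum problem on integers that are at most $m$.

It remains to find a distribution that satisfies Eq.~\eqref{eq:minimax}. Index $\F$ by $\A_\ell$, and note that $\log|\A_\ell|=O(m\log(4K))$. For fixed $\Sigma$ and fixed block length, $u(\cdot,\Sigma)$ is additive over items. Run exponential weights over $\A_\ell$ for $\tau=1+\lceil512\ln|\A_\ell|\rceil$ rounds, with gain $u(\cdot,\Sigma_r)$ in round $r$. Here $\Sigma_r$ consists of $s$ independent draws from the current weights, with uniformly random placements. The average regret of this procedure is at most $W_q\sqrt{\ln|\A_\ell|/(2\tau)}\le W_q/32$~\cite[Theorem 2.2]{CL06}. Together with Eq.~\eqref{eq:loo}, this gives
\[
\E\max_\rho\frac1\tau\sum_{r=1}^\tau u(\rho,\Sigma_r)\le W_q/16 .
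\]
So the uniform distribution on $\Sigma_1,\dots,\Sigma_\tau$ satisfies Eq.~\eqref{eq:minimax} with probability at least $1/2$. We check this with the dynamic program, and repeat until it holds. The $2L$ samples in Appendix~\ref{app:design} are likewise found by drawing and checking. \done

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
For $k\in[K]$ let
\[
q_k=\frac12-\frac{k-1}{4(K-1)}\in\Big[\frac14,\frac12\Big]
\qquad\text{and}\qquad
v_k=\frac1{4q_k}\in\Big[\frac12,1\Big],
\]
and put $q_{K+1}=0$. The level of a price $p$ is the least $k$ with $v_k\ge p$. We will use the chain rule for relative entropy, Pinsker's inequality, and the bound $\mathrm{KL}(\mathrm{Poi}(x)\,\|\,\mathrm{Poi}(y))\le(x-y)^2/y$.

\subsection{Proof of Part (a)}
All buyers in this part have $w=1$, so the two kinds of feedback coincide.

First compare the unit mass at value $1/2$ with the unit mass at value $1$. Any price loses at least $1/2$ per day in one of these instances. The first $m$ prices are posted without feedback, so $\Reg\ge m/4$ in one of them. This also settles the case $T<8$.

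For $T\ge8$, we may replace $K$ by $\min\{K,\lfloor T^{1/3}\rfloor\}$. So assume $K^3\le T$, and let $\epsilon=\sqrt{K/T}/16\le1/(16K)$. In the base instance, $\mu(v\ge v_k)$ equals $q_k$ for $k<K$ and equals $q_K+\epsilon$ for $k=K$. Some level $k<K$ is posted on at most $T/(K-1)$ of the first $T$ days in expectation. In the alternative instance we raise $\mu(v\ge v_k)$ by $2\epsilon/v_k\le4\epsilon$. This is a valid measure because $4\epsilon\le1/(4K)$.

The relative entropy between the two executions is at most $64\epsilon^2T/(K-1)\le1/2$. Their total variation distance is thus at most $1/2$. Every level other than $K$ loses at least $\epsilon$ per day in the base instance, and level $K$ loses at least $\epsilon$ per day in the alternative. By considering the event that level $K$ is posted on at least $T/2$ of the first $T$ days, we see that the two regrets sum to at least $\epsilon T/4$. One of them is at least $\sqrt{KT}/128$. \done

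\subsection{Proof of Part (b)}
For $m<144$ the claim follows from part (a). A seller for patience bound $m$ is also a seller for any smaller bound. So we may assume that $m\ge144$ is a multiple of four.

\medskip\noindent\textbf{The Instances.} We specify $\mu$ through $\Gamma_k(a)=v_kG_k(a)$, with $\Gamma_{K+1}=G_{K+1}=0$. Writing $g_k=G_k-G_{k+1}$, the mass at $(v_k,w)$ is $2g_k(w)-g_k(w-1)-g_k(w+1)$. Define
\[
\gamma(a)=\frac1m\sum_{w=1}^m\min\{a,w\},\qquad
\phi(a)=a\Big(1-\frac{2a}m\Big)_+^2,\qquad
\kappa=\frac1{384K},\qquad
\eta=\frac1{5000}\sqrt{\frac{m^3K}T}.
\]
The base instance is
\[
\Gamma_k(a)=\gamma(a)/4-(K-k)\kappa\,\phi(a).
\]
For each $\theta=(k^\star,a^\star)$ with $k^\star<K$ and $m/2\le a^\star<m$, instance $\theta$ adds $\eta$ to $\Gamma_{k^\star}(a^\star)$ and changes nothing else. There are $n_0=(K-1)m/2\ge\max\{72,mK/4\}$ such instances.

We check that these are valid. All the functions vanish at zero and are constant for $a\ge m$. The term $\gamma/4$ alone gives a reference measure of total mass $1/2$, with masses $(q_k-q_{k+1})/m\ge1/(4Km)$. The function $\phi$ has an $(8/m)$-Lipschitz derivative, and its coefficient in $g_k$ has absolute value at most $3\kappa$. So it changes each mass by at most $1/(16Km)$. Since $T\ge m^5K^3$, the term $\eta$ changes each mass by at most $4\eta\le1/(16Km)$. In every instance, each mass therefore lies between $1/2$ and $3/2$ times its reference value.

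\medskip\noindent\textbf{Revenue.} Given a calendar, append a day $T+m$ of level $1$, which we regard as strictly cheaper than all other days. For $t<T+m$, let $a_t$ be the distance back to the nearest day with price at most $p_t$, or to day $0$ if there is none. Let $b_t$ be the distance forward to the nearest strictly cheaper day. Call a day $t<T+m$ of level less than $K$ \emph{balanced} if $\min\{a_t,b_t\}>m/4$, and \emph{unbalanced} otherwise. Let $J$ be the number of unbalanced days.

Recursively splitting days $1,\dots,T+m-1$ at the earliest cheapest day gives a binary tree with $T+m$ leaves. In this tree, $a_t$ and $b_t$ count the leaves of the two subtrees of $t$. So there are at most $4(T+m)/m\le8T/m$ balanced days.

A \emph{$k$-gap} is an interval between consecutive elements of $\{0\}\cup\{t:\text{day $t$ has level at most }k\}$. A buyer whose cheapest day has level $l$ pays at most
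\[
v_l\I(v\ge v_l)=\sum_{k\ge l}\big(v_k\I(v\ge v_k)-v_{k+1}\I(v\ge v_{k+1})\big),
\]
where the term with index $K+1$ is zero. In a $k$-gap of length $a$, there are $\min\{a,w\}$ arrival days from which a window of length $w$ reaches a day of level at most $k$. Therefore
\[
\Rev(p)\le\sum_{k=1}^K\ \sum_{k\text{-gaps }I}\big(\Gamma_k(|I|)-\Gamma_{k+1}(|I|)\big).
\]
The terms with $k=K$ sum to $(T+m)/4$. An unbalanced day of level $k$ is an endpoint of a $k$-gap of length at most $m/4$. On such lengths $\phi\ge1/4$, and each gap has two endpoints. Let $Z_\theta$ count the $k^\star$-gaps of length $a^\star$ that are not $(k^\star-1)$-gaps, where there are no $0$-gaps. We obtain
\begin{equation}
\label{eq:revs}
\Rev_{\mathrm{base}}(p)\le\frac{T+m}4-\frac{\kappa J}8
\qquad\text{and}\qquad
\Rev_\theta(p)\le\frac{T+m}4+\eta Z_\theta .
\end{equation}
Each gap counted by $Z_\theta$ has an endpoint of level exactly $k^\star$ among days $1,\dots,T+m-1$. Hence
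\begin{equation}
\label{eq:Z}
Z_\theta\le4T/m\qquad\text{and}\qquad\sum_\theta Z_\theta\le2(8T/m+J).
\end{equation}

In the base instance, the constant price $1$ earns $T/4$. If $\E_{\mathrm{base}}J>T/m^2$, then Eq.~\eqref{eq:revs} shows that the regret there is at least
\begin{equation}
\label{eq:case1}
\frac{T}{3072Km^2}-\frac m4\ge\frac{\sqrt{mKT}}{3072}-\frac m4 .
\end{equation}
We now treat the case $\E_{\mathrm{base}}J\le T/m^2$.

\medskip\noindent\textbf{Information.} The triples $(s,v,w)$ that buy on a day $t\le T$ are determined by prices posted before that day. They are disjoint from the triples that buy on earlier days. So given the past, the sales on a day $t$ of level $k$ are Poisson with mean $G_k(a_t)+G_k(b_t)-G_k(a_t+b_t)$. This mean depends on $b_t$ only through $\min\{b_t,m\}$. Instance $\theta$ changes it by
\[
\frac{\eta}{v_k}\,\I(k=k^\star)\big(\I(a_t=a^\star)+\I(b_t=a^\star)-\I(a_t+b_t=a^\star)\big).
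\]
The squares of these changes sum over $\theta$ to at most $20\eta^2$. They all vanish unless $k<K$ and $\max\{a_t,b_t\}\ge m/4$. In that case, comparison with the reference measure shows that in every instance the mean is at least
\[
\frac1{8m}\sum_{w=1}^{m/4}\min\{a_t,b_t,w\}.
\]
This is at least $1/32$ on any such day, and at least $m/256$ on a balanced day. Let $P_{\mathrm{base}}$ and $P_\theta$ be the laws of the execution. The chain rule gives
\[
\frac1{n_0}\sum_\theta\mathrm{KL}(P_{\mathrm{base}}\,\|\,P_\theta)
\le\frac{20\eta^2}{n_0}\Big(\frac{256}m\cdot\frac{8T}m+\frac{32T}{m^2}\Big)
\le\frac{166400\,\eta^2T}{m^3K}\le\frac1{128}.
\]
By Eq.~\eqref{eq:Z}, Pinsker's inequality and Jensen's inequality,
\[
\frac1{n_0}\sum_\theta\E_\theta Z_\theta\le\frac{18T}{mn_0}+\frac{4T}m\cdot\frac1{16}\le\frac T{2m}.
\]

Fix $\theta$ with $\E_\theta Z_\theta\le T/(2m)$. Consider the calendar that posts $v_{k^\star}$ on every $a^\star$th day and $1$ otherwise. Since $\phi(a^\star)=0$, in each period it earns
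\[
\Gamma_{k^\star}(a^\star)+a^\star\Gamma_K(1)-\Gamma_K(a^\star)=a^\star/4+\eta .
\]
Its revenue is thus at least $T/4+\eta T/m-m$. By Eq.~\eqref{eq:revs}, the regret in instance $\theta$ is at least $\eta T/(2m)-2m=10^{-4}\sqrt{mKT}-2m$.

Together with Eq.~\eqref{eq:case1}, this shows that the worst case regret is always at least $10^{-4}\sqrt{mKT}-2m$. It is also at least $m/4$, by the first argument of part (a). Hence it is at least $10^{-4}\sqrt{mKT}/9$. \done

\section{Proof of Proposition~\ref{prop:blocks}}
\label{app:blocks}
\subsection{Proof of Part (a)}
Round each price up to the nearest element of $\V$, and lower any price above $v_K$ to $v_K$. No buyer pays less after this change. Append a closing day $T+m$ of level $1$. Let buyers also arrive on days $T+1,\dots,T+m$, with their windows cut off at day $T+m$. This only adds revenue.

Recursively split days $1,\dots,T+m-1$ at a cheapest day, and regard the closing day as the parent of the root. The highest node in any window is a cheapest day of that window. Assigning each buyer to this node shows that the revenue is $R(\pi)$ for the resulting tree $\pi$. Eq.~\eqref{eq:H} is symmetric in $a$ and $b$, so we may swap subtrees until $a\ge b$ at every node. Then $\pi$ meets the definition of a block, except for the bound on its length.

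We show by induction on $n=|\pi|$ that $R(\pi)\le n\lambda^\star$ for every such tree. For $n\le2m$ this is the definition of $\lambda^\star$. Let $n>2m$, let $k$ be the closing level, and let the root have item $(l,a,b)$. Then $a>m$, so $G_l(a)=G_l(a+b)$ and $G_k(a)=G_k(n)$. Consequently
\[
H_{(l,a,b)}=H_{(l,b,\infty)}\qquad\text{and}\qquad H_{(k,n,\infty)}=H_{(k,a,\infty)} .
\]
Thus $R(\pi)=R(\pi_1)+R(\pi_2)$, where $\pi_1$ is the left subtree with closing level $k$, and $\pi_2$ is the right subtree with closing level $l$. Their lengths are $a$ and $b$, which completes the induction. \done

\subsection{Proof of Part (b)}
The closing price of a block is at most every later price in the list, and at most the prices of the $m-1$ days that follow the list. Ties go to the earliest day. So a buyer who arrives in a block never buys after its closing day. Likewise, a buyer who arrives on or before a day of price $0$ never buys after it.

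Within a block, consider a day $t$ with item $(k,a,b)$. It is strictly cheaper than the other days of its subtree, which are the days strictly between $t-a$ and $t+b$. The days $t-a$ and $t+b$ are strictly cheaper than $t$ whenever they belong to the block. So a buyer who arrives on day $t-j$ selects day $t$ exactly when $j<a$ and $j<w\le j+b$. The same conclusion holds for the closing day, with $b=\infty$. By the choice of $\zeta$, she then buys exactly when $v\ge v_k$. Distinct counts $X_t(j)$ correspond to disjoint sets of triples $(s,v,w)$, so they are independent Poisson variables with the stated means. \done

\begin{thebibliography}{99}\small
\bibitem{ADT12} R.~Arora, O.~Dekel and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.
\bibitem{BL15} O.~Besbes and I.~Lobel. Intertemporal price discrimination: structure and computation of optimal policies. \emph{Management Science}, 61(1), 2015.
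\bibitem{BMV23} A.~Bhaskara, S.~Mahabadi and A.~Vakilian. Tight bounds for volumetric spanners and applications. \emph{NeurIPS}, 2023.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CCP19} N.~Cesa-Bianchi, T.~Cesari and V.~Perchet. Dynamic pricing with finitely many unknown valuations. \emph{ALT}, 2019.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{Cla95} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.
\bibitem{FKLMZ16} M.~Feldman, T.~Koren, R.~Livni, Y.~Mansour and A.~Zohar. Online pricing with strategic and patient buyers. \emph{NeurIPS}, 2016.
\bibitem{HK16} E.~Hazan and Z.~Karnin. Volumetric spanners: an efficient exploration basis for learning. \emph{JMLR}, 17, 2016.
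\bibitem{KL03} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
\bibitem{KLM17} T.~Koren, R.~Livni and Y.~Mansour. Bandits with movement costs and adaptive pricing. \emph{COLT}, 2017.
\bibitem{LC15} Y.~Liu and W.~L.~Cooper. Optimal dynamic pricing with patient customers. \emph{Operations Research}, 63(6), 2015.
\bibitem{Lob20} I.~Lobel. Dynamic pricing with heterogeneous patience levels. \emph{Operations Research}, 68(4), 2020.
\bibitem{MLS22} D.~Malik, Y.~Li and A.~Singh. Complete policy regret bounds for tallying bandits. \emph{COLT}, 2022.
\bibitem{MAM22} E.-H.~Mashiah, I.~Attias and Y.~Mansour. Learning revenue maximization using posted prices for stochastic strategic patient buyers. arXiv:2202.06143, 2022.
\bibitem{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.
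\bibitem{TV06} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{ZJ22} H.~Zhang and S.~Jasin. Online learning and optimization of (some) cyclic pricing policies in the presence of patient customers. \emph{Manufacturing \& Service Operations Management}, 24(2), 2022.
\end{thebibliography}

\end{document}
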